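# A Short Lyapunov Proof of the Convergence of Local Constrained Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Constrained Bayesian Optimization (LCBO; Jing et al., 2026) takes projected gradient steps on a quadratic penalty estimated by Gaussian processes. Its main theorem bounds the average squared Karush–Kuhn–Tucker (KKT) residuals by $O((1+\mathcal E_K)/\sqrt K)$ with high probability, where $\mathcal E_K$ is the cumulative estimation error. It assumes Gaussian process priors with stationary $C^4$ kernels, a compact convex domain, and a regularity condition on the constraints. We give a short, self-contained proof under the same assumptions. One Lyapunov inequality, valid from the first iteration, yields both the stationarity and the feasibility bound after a single summation. The proof needs no preliminary feasibility estimate, no burn-in period, and no Lipschitz constant for the gradients. The bounds hold for all $K\ge1$ simultaneously and for every choice of the step-size constant.

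## 1. Introduction

Bayesian optimization (BO) is used when a function is expensive to evaluate and can only be observed with noise. Its global guarantees deteriorate quickly with the dimension. Local methods aim for a stationary point instead, and this weaker goal admits much better rates (Müller et al., 2021; Wu et al., 2023).

Jing et al. (2026) extended this approach to unknown constraints. Their algorithm, LCBO, learns the local gradients and then takes one step on a penalty function $Q_{\rho_k}$ with $\rho_k=k^{1/4}$. Their Theorem 5.5 bounds the KKT residuals once the number of iterations exceeds a threshold $\tilde K_m$.

The difficulty in analyzing such a method is that the penalty function moves. Each increase of $\rho_k$ undoes part of the descent, in proportion to the constraint violation, and the violation is itself controlled by the descent. The earlier analyses discussed in Section 2 break this circle with an intermediate result on the violation or on the penalty increments.

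We avoid that stage by using the potential

$$
V_k=Q_{\rho_k}(x_k)+\frac M2\big((k+k_0)^{1/4}-k^{1/4}\big),
$$

where $M$ bounds the squared constraint violation and $k_0$ is a constant. The added term makes the penalty appear to grow at the slower rate of $(k+k_0)^{1/4}$. The descent then covers this growth at every iteration, up to a summable remainder. The algorithm itself is unchanged.

Our contributions are as follows.

- We prove the main theorem of Jing et al. under its original assumptions (stationary $C^4$ priors, compact convex domain, constraint regularity). The proof consists of standard bounds on sample paths, one Gaussian tail estimate, one inequality for a projected step, and one telescoping sum.
- Under those assumptions, the proof also removes the threshold $\tilde K_m$ and allows any step-size constant.
- For the original batch schedule and a step-size constant of the order of the smoothness bound, it recovers the $m^{7/3}$ dependence on the number of constraints. The estimation term $\sigma m^2d$ is replaced by $\sigma^2m^2+\sigma md$. As in the original, the function bounds and the regularity constant are treated as constants in this comparison.

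The problem is

$$
\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad c(x)=0,
$$

where $\mathcal X\subset\mathbb R^d$ and $c=(c_1,\dots,c_m)^\top$ with $m\ge1$. We write $c_0=f$. A query returns the values of $c_0,\dots,c_m$ at one point, each with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

## 2. Related Work

**Local Bayesian optimization.** Müller et al. (2021) proposed sampling to reduce the posterior variance of the gradient. Wu et al. (2023) analyzed this rule through an error function. We use their idea of bounding the posterior variance by discarding past data, and their use of finite differences to bound the error function. The constrained algorithm, the theorem and the form of $\mathcal E_K$ are due to Jing et al. (2026). Our comparison is with the statements in their main text. We did not have their appendix, so we do not compare numerical constants, and individual elementary steps below may coincide with theirs.

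**Single-loop penalty methods.** The closest argument we know is that of Alacaoglu and Wright (2024). From it we take the multiplier $\rho_kc(x_{k+1})$, the plan of bounding the residual by the decrease of the penalty function, and the use of regularity to control the penalty increments. The schedule $\eta_k\propto k^{-1/2}$, $\rho_k\propto k^{1/4}$ also appears there. They follow their one-iteration estimate with a separate lemma that sums the penalty increments. Lu et al. (2024) and Curtis et al. (2026) instead bound the constraint violation first and treat stationarity afterwards. The potential $V_k$ takes the place of these intermediate results. The regularity condition is the one used by Sahin et al. (2019) and Lin et al. (2022).

**Inexact gradients.** Treating a Hölder gradient as a Lipschitz gradient with a small error is an idea of Devolder et al. (2014). It lets us work without second derivatives of the sample paths.

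## 3. Preliminaries

### 3.1 Gaussian Process Fundamentals

The functions $c_0,\dots,c_m$ are modeled as independent centered Gaussian processes (GPs) on $\mathbb R^d$, with kernels $\kappa_0,\dots,\kappa_m$. Given observations $y_i$ of $c_i$ at locations $Z$, the posterior mean and covariance are

$$
\kappa_i(x,Z)\,G_i^{-1}y_i
\quad\text{and}\quad
\kappa_i(x,x')-\kappa_i(x,Z)\,G_i^{-1}\kappa_i(Z,x'),
\qquad G_i=\kappa_i(Z,Z)+\sigma^2I .
$$

Differentiating them gives the posterior of the gradient (Rasmussen and Williams, 2006). Let $s_i^2(x\mid Z)$ be the posterior variance of $c_i(x)$, and let $\Sigma_i'(x\mid Z)$ be the posterior covariance of $\nabla c_i(x)$. These are the smallest mean squared errors of linear estimators. They depend only on the locations and do not increase when locations are added.

When each query is chosen from earlier observations, the choice contributes no factor involving the unknown functions to the likelihood. Conditionally on the data, the $m+1$ functions therefore remain independent GPs with the posteriors above.

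### 3.2 Notations and Definitions

We write $P_{\mathcal X}$ for the Euclidean projection, $N_{\mathcal X}(x)$ for the normal cone, and $\nabla c$ for the Jacobian.

**Definition 3.1 (KKT residuals).** As in Jing et al. (2026, Section 3.3),

$$
r_s(x,\lambda)=\operatorname{dist}^2\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_{\mathcal X}(x)\big),
\qquad r_f(x)=\|c(x)\|^2 .
$$

**Definition 3.2 (Error functions).** For a batch size $b$,

$$
E(b)=\inf_{Z\in\mathbb R^{b\times d}}\max_i\operatorname{tr}\Sigma_i'(0\mid Z),
\qquad
e(b)=\max_i s_i^2(0\mid 0_{b\times d}).
$$

For a common kernel, these are the functions $E_{d,k,\sigma}$ and $e_{k,\sigma}$ of Jing et al. With $\bar\kappa=\max_i\kappa_i(0,0)$, we have $e(b)\le\min\{\bar\kappa,\sigma^2/b\}$.

## 4. The LCBO Algorithm

Let $Q_\rho=f+\frac\rho2\|c\|^2$. The algorithm starts from data $\mathcal D_0$ and a point $x_1\in\mathcal X$ chosen from those data. Any initial randomization is counted as part of $\mathcal D_0$. The batch sizes $b_k^{(1)},b_k^{(2)}\ge1$ are deterministic. Iteration $k$ has two phases.

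1. **Local exploration.** Query $x_k$ a total of $b_k^{(1)}$ times. Also query a batch $Z\in\mathbb R^{b_k^{(2)}\times d}$ that minimizes $\max_i\operatorname{tr}\Sigma_i'(x_k\mid\mathcal D_{k-1}\cup Z)$. Add the results to $\mathcal D_{k-1}$ to obtain $\mathcal D_k$.

2. **Local exploitation.** With $\mu_i$ the posterior mean of $c_i$ given $\mathcal D_k$, set

$$
g_k=\nabla\mu_0(x_k)+\rho_k\sum_{i=1}^m\mu_i(x_k)\nabla\mu_i(x_k),
\qquad x_{k+1}=P_{\mathcal X}(x_k-\eta_kg_k).
$$

As in the original algorithm, the exploration batch is not confined to $\mathcal X$, and a measurable choice of minimizer is understood.

## 5. Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Prior).** The functions $c_0,\dots,c_m$ are drawn from the GPs of Section 3.1. The kernels are stationary, bounded, positive definite and four times continuously differentiable.

**Assumption 5.2 (Domain).** The set $\mathcal X$ is compact and convex.

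**Assumption 5.3 (Regularity).** There is $\gamma>0$ such that every iterate satisfies

$$
\operatorname{dist}\big(\nabla c(x_k)^\top c(x_k),-N_{\mathcal X}(x_k)\big)\ge\gamma\|c(x_k)\|.
$$

The constants in the theorem depend on bounds for the functions. For a scalar or vector function $h$ on $\mathcal X$, let $[h]=\sup_{x\ne y}\|h(x)-h(y)\|/\|x-y\|^{3/4}$. For scalar $h$, let

$$
\|h\|_*=\max\Big\{\sup_{\mathcal X}|h|,\ \sup_{\mathcal X}\|\nabla h\|,\ [h],\ [\nabla h]\Big\}.
$$

Given $\delta\in(0,1)$, fix numbers $B_f,B_c>0$ such that

$$
\|f\|_*\le B_f\quad\text{and}\quad\max_{1\le i\le m}\|c_i\|_*\le B_c \tag{1}
$$

with probability at least $1-\delta/2$. Lemma A.1 shows that such numbers exist under Assumptions 5.1 and 5.2. Put

$$
M=mB_c^2,\qquad A=B_f+2M .
$$

### 5.2 Convergence Results

**Theorem 5.4.** Let Assumptions 5.1 and 5.2 hold. Fix $\delta\in(0,1)$ and any $L_m>0$, and run LCBO with

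$$
\eta_k=\frac{1}{2L_m}k^{-1/2},\qquad\rho_k=k^{1/4}.
$$

Set $\lambda_{k+1}=\rho_kc(x_{k+1})$. There is an event of probability at least $1-\delta$ on which every run satisfying Assumption 5.3 obeys, for all $K\ge1$,

$$
\frac1K\sum_{k=1}^Kr_s(x_{k+1},\lambda_{k+1})\le\frac{C_{1,m}+C_2\mathcal E_K}{\sqrt K},
$$

$$
\frac1K\sum_{k=1}^Kr_f(x_{k+1})\le\frac{C_3}{\sqrt K}+\frac{C_{4,m}+C_5\mathcal E_K}{K}.
$$

The cumulative error is $\mathcal E_K=\sum_{k=1}^K\varepsilon_k$, where

$$
\varepsilon_k=\beta_k\Big(2mM\,e(b_k^{(1)})+\big(2\tilde B_{k,m}^2+4L_m\eta_k\big)E(b_k^{(2)})\Big),
$$

$$
\beta_k=4\log\frac{6k(k+1)}{\delta},\qquad
\tilde B_{k,m}=\sqrt m\,\big(B_c+\sqrt{\bar\kappa\beta_k}\big).
$$

With $\theta=6L_m/\gamma^2$, the constants are

$$
C_{1,m}=48L_mB_f+12L_mM(1+\theta^{1/3})+5\theta B_f^2+120A^8/L_m^6,
$$

$$
C_2=40,\qquad C_3=4B_f^2/\gamma^2,\qquad C_{4,m}=2C_{1,m}/\gamma^2,\qquad C_5=80/\gamma^2 .
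$$

This is Theorem 5.5 of Jing et al., with $c_{1,m}=2mM$, $c_{2,m}=2$ and $c_{3,m}=4L_m$ in their expression for $\mathcal E_K$, and without the restriction $K>\tilde K_m$. Since $L_m$ is arbitrary, their choice is included. The choice $L_m=A$ turns the last term of $C_{1,m}$ into $120A^2$. The proofs are in Appendix A.

**Corollary 5.5.** Under Assumptions 5.1–5.3, take $L_m=\Theta(A)$, $b_k^{(1)}=k$ and $b_k^{(2)}=dk^2$. Let $\Gamma=m^{7/3}+\sigma^2m^2+\sigma md$. With probability at least $1-\delta$,

$$
\frac1K\sum_{k=1}^Kr_s(x_{k+1},\lambda_{k+1})=\tilde O\big(\Gamma K^{-1/2}\big),
\qquad
\frac1K\sum_{k=1}^Kr_f(x_{k+1})=\tilde O\big(K^{-1/2}+\Gamma K^{-1}\big).
$$

Here $\tilde O$ hides logarithms and treats $\gamma$, $B_f$, $B_c$ and the kernel constants as fixed, although they may themselves depend on $d$.

The corresponding corollary of Jing et al. has $m^{7/3}+\sigma m^2d$ in place of $\Gamma$. Ours implies it whenever $\sigma=O(d)$, and in particular at any fixed noise level. The rates in terms of oracle calls follow from $n=\Theta(mdK^3)$.

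**Remark 5.6 (The residuals are squared).** The conference slides for LCBO display the residuals without the squares used in the paper. The squares cannot be dropped.

Consider a run covered by Theorem 5.4 with $\mathcal E_K=o(\sqrt K)$. Suppose the constraints are active, in the sense that for some $a>0$ we have $\operatorname{dist}(\nabla f(x),-N_{\mathcal X}(x))\ge a$ whenever $\|c(x)\|\le a$. By the theorem, all but $o(K)$ indices $k\le K$ satisfy $r_s(x_{k+1},\lambda_{k+1})\le a^2/4$ and $\|c(x_{k+1})\|\le a$. For these indices, the triangle inequality gives

$$
a\le a/2+K^{1/4}\sqrt M\,\|c(x_{k+1})\|.
$$

Hence the average of the unsquared violation is $\Omega(K^{-1/4})$.

## 6. Conclusion

Under the original assumptions, the convergence theorem for LCBO follows from one bound on $\sum_k r_s(x_{k+1},\lambda_{k+1})/\sqrt k$. Shifting the penalty schedule inside the potential makes this a telescoping sum from the first iteration. The Gaussian model enters only through bounds on the sample paths and on the error of the estimated gradient.

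## Appendix A. Proofs

Throughout, $L=L_m$, so that $1/(2\eta_k)=L\rho_k^2$.

### A.1 Technical Lemmas

The first lemma uses two textbook results.

- *Kolmogorov's criterion* (Kallenberg, 2002, Theorem 3.23). A centered Gaussian field with $\mathbb E(h(x)-h(y))^2\le\Lambda\|x-y\|^2$ has a version that is locally Hölder of every order below $1$.
- *The Borell–TIS inequality* (Adler and Taylor, 2007, Theorem 2.1.1). Suppose the supremum $S$ of a countable centered Gaussian family is almost surely finite, and let $s^2$ be the supremum of the variances. Then $\mathbb ES$ and $s$ are finite, and $\mathbb P(S>\mathbb ES+t)\le e^{-t^2/(2s^2)}$ for $t>0$.

**Lemma A.1 (Function bounds).** Under Assumptions 5.1 and 5.2, one can take $B_f=O(\sqrt{\log(4/\delta)})$ and $B_c=O(\sqrt{\log(4m/\delta)})$ in (1). The implied constants depend on $\mathcal X$ and the kernels.

*Proof.* A stationary $C^4$ kernel has finite fourth spectral moments. Hence, for some $\Lambda>0$, the mean-square derivatives satisfy

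$$
\mathbb E\big(\partial_jc_i(x)-\partial_jc_i(y)\big)^2\le\Lambda\|x-y\|^2\quad\text{for all }i,j,x,y. \tag{2}
$$

By Kolmogorov's criterion they have locally $3/4$-Hölder versions. Integrating these along segments gives the continuously differentiable version of $c_i$, for which $\|c_i\|_*<\infty$ almost surely. This norm is the supremum of a countable centered Gaussian family. Apply Borell–TIS with failure probability $\delta/4$ for $f$ and $\delta/(4m)$ for each constraint. ∎

**Lemma A.2 (Estimation error).** Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, both (1) and the following bound hold:

$$
\|\nabla Q_{\rho_k}(x_k)-g_k\|^2\le\rho_k^2\,\varepsilon_k\quad\text{for all }k\ge1. \tag{3}
$$

*Proof.* Evaluate all functions at $x_k$. Put $\mu=(\mu_1,\dots,\mu_m)^\top$ and $w_i=\nabla c_i-\nabla\mu_i$. Then

$$
\frac{\nabla Q_{\rho_k}-g_k}{\rho_k}=z+\nabla c^\top u,
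\qquad\text{where}\quad
z=\frac{w_0}{\rho_k}+\sum_{i=1}^m\mu_iw_i,\quad u=c-\mu .
$$

Condition on $\mathcal D_k$. The $\mu_i$ are then constants and the $w_i$ are independent, so $z$ and $u$ are centered Gaussian vectors. Discarding data can only increase posterior variances. By stationarity and the choice of the two batches, each $w_i$ therefore has total variance at most $E(b_k^{(2)})$, and each $u_i$ has variance at most $e(b_k^{(1)})$.

Let $\xi$ be any centered Gaussian vector with $\mathbb E\|\xi\|^2\le s$, where $s>0$. In distribution, $\|\xi\|^2/s=\sum_jp_j\zeta_j^2$ with standard normal $\zeta_j$, weights $p_j\ge0$, and $\sum_jp_j\le1$. Convexity gives $\mathbb Ee^{\|\xi\|^2/(4s)}\le\mathbb Ee^{\zeta_1^2/4}=\sqrt2$. By Markov's inequality,

$$
\mathbb P(\|\xi\|^2>\beta_ks)\le\sqrt2\,e^{-\beta_k/4}\le\frac{\delta}{4k(k+1)}.
$$

Apply this conditionally to $z$ and $u$, and sum the failure probabilities over $k$. With probability at least $1-\delta/2$, for all $k$,

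$$
\|z\|^2\le\beta_k\big(\rho_k^{-2}+\|\mu\|^2\big)E(b_k^{(2)}),\qquad\|u\|^2\le\beta_k\,m\,e(b_k^{(1)}).
$$

If (1) also holds, then $\|\mu\|\le\|c\|+\|u\|\le\tilde B_{k,m}$ and $\|\nabla c^\top u\|^2\le M\|u\|^2$. Since $\rho_k^{-2}=2L\eta_k$, we obtain $\|z+\nabla c^\top u\|^2\le2\|z\|^2+2M\|u\|^2\le\varepsilon_k$. ∎

**Lemma A.3 (One projected step).** Let $Q$ be continuously differentiable and let $\mathcal X$ be closed and convex. Let $x\in\mathcal X$, $\eta>0$ and $x^+=P_{\mathcal X}(x-\eta g)$. Suppose that

$$
\|\nabla Q(y)-g\|\le\frac{\|y-x\|}{2\eta}+\tau\quad\text{for all }y\in\mathcal X .
$$

Then

$$
\operatorname{dist}^2\big(\nabla Q(x^+),-N_{\mathcal X}(x^+)\big)\le\frac6\eta\big(Q(x)-Q(x^+)\big)+10\tau^2 .
$$

*Proof.* Put $v=(x-x^+)/\eta$ and $s=\|v\|$. The projection gives $v-g\in N_{\mathcal X}(x^+)$. So the distance is at most $\|\nabla Q(x^+)-g+v\|\le\frac32s+\tau$. Testing the same inclusion against $x-x^+$ gives $\langle g,v\rangle\ge s^2$, whence

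$$
\frac{Q(x)-Q(x^+)}{\eta}=\int_0^1\langle\nabla Q(x-t\eta v),v\rangle\,dt\ \ge\ \tfrac34s^2-\tau s .
$$

Finally, $6(\tfrac34s^2-\tau s)+10\tau^2-(\tfrac32s+\tau)^2=(\tfrac32s-3\tau)^2\ge0$. ∎

### A.2 Proof of Theorem 5.4

Work on the event of Lemma A.2. Write $r_k=r_s(x_{k+1},\lambda_{k+1})$ and $\phi_k=r_f(x_{k+1})$, and note that $\phi_k\le M$.

**Descent.** By (1) and the product rule, $[\nabla Q_{\rho_k}]\le B_f+2\rho_kM\le\rho_kA$. For every $t\ge0$,

$$
At^{3/4}\le L\rho_kt+A^4/(L\rho_k)^3,
$$

as one sees by comparing $t^{1/4}$ with $A/(L\rho_k)$. Together with (3), this verifies the hypothesis of Lemma A.3 with $\tau=\rho_k\tau_k$, where $\tau_k=A^4L^{-3}k^{-3/4}+\sqrt{\varepsilon_k}$. The distance in that lemma is $\sqrt{r_k}$. Dividing its conclusion by $\rho_k^2=\sqrt k$ gives

$$
\frac{r_k}{\sqrt k}\le12L\big(Q_{\rho_k}(x_k)-Q_{\rho_k}(x_{k+1})\big)+10\tau_k^2 . \tag{4}
$$

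**Regularity.** The distance to a cone is positively homogeneous and $1$-Lipschitz. Assumption 5.3 therefore gives $\gamma\rho_k\sqrt{\phi_k}\le\sqrt{r_k}+B_f$, so

$$
\phi_k\le\frac{2(r_k+B_f^2)}{\gamma^2\sqrt k}. \tag{5}
$$

**The Lyapunov inequality.** Let $k_0=\theta^{4/3}$ and $\tilde\rho_k=(k+k_0)^{1/4}$, and define

$$
V_k=Q_{\rho_k}(x_k)+\tfrac M2(\tilde\rho_k-\rho_k).
$$

Write $\Delta_k=\rho_{k+1}-\rho_k$ and $\tilde\Delta_k=\tilde\rho_{k+1}-\tilde\rho_k$. Concavity gives $\tilde\Delta_k\le\Delta_k$. Since $\phi_k\le M$,

$$
V_{k+1}-V_k-\big(Q_{\rho_k}(x_{k+1})-Q_{\rho_k}(x_k)\big)
=\tfrac12\Delta_k\phi_k-\tfrac M2(\Delta_k-\tilde\Delta_k)
\le\tfrac12\tilde\Delta_k\phi_k . \tag{6}
$$

Concavity also gives $\tilde\Delta_k\le\frac14(k+k_0)^{-3/4}$. Using (5) and $k_0^{3/4}=\theta=6L/\gamma^2$,

$$
6L\tilde\Delta_k\phi_k\le\frac{\theta}{2(k+k_0)^{3/4}}\cdot\frac{r_k+B_f^2}{\sqrt k}
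\le\frac{r_k}{2\sqrt k}+\frac{\theta B_f^2}{2k^{5/4}} . \tag{7}
$$

Insert (6) and (7) into (4). For every $k\ge1$,

$$
\boxed{\ \frac{r_k}{\sqrt k}\le24L\,(V_k-V_{k+1})+\theta B_f^2k^{-5/4}+20\tau_k^2\ }
$$

**Summation.** We have $V_1\le B_f+\frac M2(1+\theta^{1/3})$ and $V_{K+1}\ge-B_f$. Also $\sum_kk^{-5/4}\le5$ and $\sum_{k\le K}\tau_k^2\le6A^8/L^6+2\mathcal E_K$. Summing the boxed inequality yields

$$
\sum_{k=1}^K\frac{r_k}{\sqrt k}\le C_{1,m}+40\,\mathcal E_K . \tag{8}
$$

The stationarity bound follows because $\sqrt k\le\sqrt K$. Summing (5), and using (8) and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, gives

$$
\sum_{k=1}^K\phi_k\le\frac{4B_f^2}{\gamma^2}\sqrt K+\frac2{\gamma^2}\big(C_{1,m}+40\,\mathcal E_K\big).
$$

Dividing by $K$ gives the feasibility bound. ∎

### A.3 Proof of Corollary 5.5

Estimate $\partial_jc_i(0)$ by a forward difference of width $h$, averaging $q$ observations at each endpoint. By (2), its mean squared error is at most $\Lambda h^2/3+2\sigma^2/(qh^2)$. For the best $h$, this equals $2\sigma\sqrt{2\Lambda/(3q)}$. The posterior variance is no larger.

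For $k\ge2$, take $q=\lfloor k^2/2\rfloor\ge k^2/3$. All $d$ differences can share the origin, so they use $(d+1)q\le dk^2$ queries. Hence $E(dk^2)\le3\sigma d\sqrt\Lambda/k$.

For $k=1$, take $q=1$ in $d-1$ coordinates and bound the remaining coordinate by its prior variance. This gives $E(d)\le3\sigma d\sqrt\Lambda+O(1)$.

We also have $e(k)\le\sigma^2/k$ and $\tilde B_{k,m}^2=\tilde O(m)$. Therefore $\mathcal E_K=\tilde O(\sigma^2m^2+\sigma md+m)$. Finally, $L_m=\Theta(A)$ and $M$ are both of order $m$, so $C_{1,m}$ and $C_{4,m}$ are $O(m^{7/3})$. Substituting into Theorem 5.4 proves the corollary. ∎
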